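# VARIABLE SELECTION IN COX'S MODEL FROM A CONDITION ON THE DESIGN ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bound for the Dantzig selector in linear regression needs only a condition on the design matrix. Its known extensions to Cox's model either place the condition on the information matrix at the unknown parameter, or lose a power of the largest hazard ratio $\Gamma$. We show that neither concession is necessary. Under a sparse eigenvalue condition on the covariates of the $d$ observed failures, a polynomial-time procedure estimates the survival curves of an $S$-sparse model with squared error of order $S\log(np)\log^2(n\Gamma)/d$, for any baseline hazard and any covariate-dependent censoring distributions. It also retains every appreciable covariate in a set of size $O(S\log(n\Gamma)\log n)$. In contrast, the Survival Dantzig Selector and the LASSO can have squared error $n^{-1/2}$, up to logarithms, for every tuning parameter, on an orthogonal design with $S=3$. The factor $\log\Gamma$ in the size of the selected set is unavoidable for every method, up to logarithms of $n$. Accurate prediction from only $O(S)$ covariates is NP-hard even on well-conditioned designs.

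*Some key words:* VARIABLE SELECTION; DANTZIG SELECTOR; LASSO; PARTIAL LIKELIHOOD; BASELINE HAZARD; PROPORTIONAL HAZARDS MODEL.

## 1 INTRODUCTION

Survival studies often record many more covariates than failures. One then wants a short list containing the important covariates, together with accurate estimates of the subjects' survival curves. In linear regression the corresponding tasks are well understood. Candès and Tao (2007) proved that the Dantzig selector has squared error of order $S(\log p)/n$ when the design matrix is nearly orthogonal on sparse vectors. Bickel et al. (2009) obtained parallel results for the LASSO. The hypotheses concern the design only, and the bounds do not depend on the size of the coefficients.

For the model of Cox (1972), the LASSO is due to Tibshirani (1997), and the Survival Dantzig Selector (SDS) to Antoniadis et al. (2010). The latter authors obtained the Candès–Tao rate for fixed $S$ by moving the hypothesis from the design to the limiting information matrix at the true parameter. Conditions on the information also underlie the results of Bradic et al. (2011), Huang et al. (2013) and Fujimori and Nishiyama (2017). Such conditions involve the unknown coefficients, and they deteriorate when a covariate has a strong effect. Already with one binary covariate, the information decays like a power of the hazard ratio. Analyses that start from the design, such as Kong and Nan (2014) and Nishiyama (2026), have constants that are exponential in a bound on the linear predictor.

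This leaves open whether a good design is enough in Cox's model. We prove that it is not enough for the SDS or the LASSO, but that it is enough for another polynomial-time procedure. The error of this procedure depends on the largest hazard ratio $\Gamma$ only through $\log^2(n\Gamma)$. The reason is that ignorance of the baseline hazard can seriously reduce the information in only $O(\log(n\Gamma))$ directions. These directions correspond to time windows in which the cumulative baseline hazard doubles. We estimate the windows, find the covariates that predict in which window a subject fails, and leave those covariates unpenalized.

Selecting predictors of a nuisance variable recalls the double selection of Belloni et al. (2014). The closest algorithmic work is that of Kelner et al. (2023, 2024), who repair the LASSO for linear models with a few outlying eigenvalues. Their bounds are at least quadratic in $S$. Here the degenerate directions depend on the unknown parameter, and the bounds are linear in $S$.

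Section 2 fixes the notation. Section 3 presents the inequality behind the method, the procedure and the main theorem. Section 4 contains lower bounds, first for the SDS and the LASSO and then for arbitrary selectors. Section 5 concludes, and all proofs are in Section 6.

## 2 Notation and preliminaries

There are $n\ge3$ independent subjects with fixed covariate vectors $z_i\in[-1,1]^p$, which form the rows of a matrix $Z$. Random designs are covered by conditioning. The survival time $T_i$ has hazard
$$\alpha_0(t)\exp(z_i^T\beta_0),$$
where $\alpha_0$ is an unknown locally integrable function and $\beta_0$ has at most $S\ge1$ nonzero entries. We write $\Lambda_0(t)=\int_0^t\alpha_0$ and $\pi_i(t)=\mathbb P(T_i>t)$. Each subject has a censoring time in $(0,\infty]$ that is independent of $T_i$ and has an arbitrary distribution. We observe the smaller time $\tilde T_i$, and whether it is a failure.

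Let $t_1<\dots<t_d$ be the observed failure times; all statements concern the event $d\ge1$. Let $i_k$ be the subject failing at $t_k$, and let $R_k=\{i:\tilde T_i\ge t_k\}$. Put
$$W_k(\beta)=\sum_{i\in R_k}e^{z_i^T\beta},\qquad w_{ki}(\beta)=\frac{e^{z_i^T\beta}\,\mathbf 1\{i\in R_k\}}{W_k(\beta)},\qquad A_k(\beta)=\sum_{l\le k}\frac1{W_l(\beta)}.$$
Thus $A_k$ is Breslow's estimate of $\Lambda_0(t_k)$. Given $t_k$ and the history before it, $i_k$ has distribution $w_k(\beta_0)$ (Andersen et al. (1993)).

For $u\in\mathbb R^n$, the mean and variance of $u$ under $w_k(\beta)$ are $E_k^\beta u$ and $\mathrm{Var}_k^\beta u$. The superscript $0$ stands for $\beta_0$. The negative log partial likelihood, the score and the information are
$$l(\beta)=-\frac1d\sum_k\log w_{ki_k}(\beta),\qquad U=-\nabla l,\qquad J=\nabla^2l .$$
We have $h^TJ(\beta)h=d^{-1}\sum_k\mathrm{Var}^\beta_k(Zh)$, so the diagonal entries of $J$ are at most one.

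We use two measures of prediction error. The first is the Hellinger loss
$$H^2(\beta)=\frac1d\sum_k\sum_i\Big\{\sqrt{w_{ki}(\beta)}-\sqrt{w_{ki}(\beta_0)}\Big\}^2\le2 .$$
The second is the error of the fitted survival curves over each subject's follow-up,
$$\mathcal E(\beta)=\frac1d\sum_{i=1}^n\sup_{t\le\tilde T_i}\Big[\exp\Big\{-\sum_{k:\,t_k\le t}w_{ki}(\beta)\Big\}-\pi_i(t)\Big]^2 .$$

For $M\ge1$ let
$$B_M=\big\{\beta:\ \max_{i,i'}(z_i-z_{i'})^T\beta\le M,\ \ \|\beta\|_\infty\le n\big\}.$$
On $B_M$ all hazard ratios are at most $\Gamma=e^M$. We set
$$L=M+\log n=\log(n\Gamma),\qquad q=\log(np),\qquad \delta=\sqrt{q/d}.$$

Let $X$ be the $d\times p$ matrix with rows $(z_{i_k}-\bar z)^T/\sqrt d$, where $\bar z=d^{-1}\sum_kz_{i_k}$. Its columns $X_j$ have norm at most one. For a nonnegative definite matrix $\Sigma$, let $\phi_m(\Sigma)$ be the minimum of $h^T\Sigma h$ over unit vectors with at most $m$ nonzero entries. The letters $C$ and $c$, without subscripts, denote positive absolute constants that may change from line to line.

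## 3 A selector for Cox's model under a design condition

### 3.1 The information lost to the baseline hazard

Given $\beta$, put $k_1=1$, and let $k_{b+1}$ be the first $k$ with $A_k(\beta)>2A_{k_b}(\beta)$. The indices $k_1<\dots<k_K$ are the left endpoints of $K$ intervals that partition $\{1,\dots,d\}$. We call these intervals the *windows* of $\beta$, and write $b(k)$ for the window containing $k$.

**Lemma 3.1** *For every data set, every $\beta$ and every $u\in\mathbb R^n$, the numbers $c_b=E^\beta_{k_b}u$ satisfy*
$$\sum_kE_k^\beta(u-c_{b(k)})^2\le3\sum_k\mathrm{Var}_k^\beta u. \tag{1}$$
*If $\beta\in B_M$, then $K\le4L$.*

**Remark 3.1** The partial likelihood recentres the covariates at each of the $d$ failures. By (1), recentring only $K$ times has the same effect within a factor of three. In particular, on a subspace of codimension at most $K$, the form $J(\beta)$ is at least one third of $d^{-1}\sum_{k,i}w_{ki}z_iz_i^T$. The latter is the information for a known baseline, evaluated at Breslow's estimate. This is a finite-sample counterpart of the efficiency calculations of Efron (1977) and Oakes (1977).

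### 3.2 The Window Selector

The procedure has two inputs, $M\ge1$ and $\theta\in(0,1)$. Starting from $\beta^{(0)}=0$, it performs the following steps for $t=1,\dots,\lceil\log_2\log n\rceil+1$.

1. Compute the windows of $\beta^{(t-1)}$. Let $O$ be the $d\times K$ matrix whose columns are their indicator vectors, scaled to norm one.

2. Start with $F=\emptyset$. Let $\Pi_F$ be the projection onto the orthogonal complement of $\{X_j:j\in F\}$, and let $\Psi_F=O^T\Pi_FO+n^{-1}I_K$. As long as some $j$ satisfies
$$X_j^T\Pi_FO\,\Psi_F^{-1}O^T\Pi_FX_j>\theta,$$
add one such $j$ to $F$ and update $\Pi_F$ and $\Psi_F$.

3. Let $\beta^{(t)}\in B_M$ minimize $l(\beta)+18\,\delta\,\|\beta_{F^c}\|_1$ over $B_M$, to within $\delta^2$.

The estimate $\hat\beta$ is the last iterate, and $\hat F$ is the last set $F$. The selected set $\hat G$ consists of $\hat F$ and the $\lfloor1/\theta\rfloor$ indices outside $\hat F$ with the largest $|\hat\beta_j|$, or all of them if there are fewer.

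**Theorem 3.1** *Let $\beta_0\in B_M$ be $S$-sparse, let $0<\kappa\le1$, and take $\kappa/(144S)\le\theta\le\kappa/(72S)$. Put*
$$m=\frac{8L\log n}{\theta}\le\frac{CSL\log n}{\kappa},\qquad \Delta=\frac{S\,L^2\log(np)}{\kappa\,d}.$$
*Outside an event of probability at most $2/n$, the design condition*
$$\phi_m(X^TX)\ge\kappa \tag{2}$$
*implies the following.*

*(i) Prediction: $H^2(\hat\beta)+\mathcal E(\hat\beta)\le C\Delta$.*

*(ii) Selection: $|\hat G|\le m$, and*
$$\|(\beta_0)_{\hat G^c}\|_2^2\le2\|(\hat\beta-\beta_0)_{\hat F^c}\|_2^2\le CL^2\Delta/\kappa .$$

*(iii) Estimation: $\phi_m(J(\beta_0))\,\|\hat\beta-\beta_0\|_2^2\le CL^2\Delta$.*

Condition (2) involves observed covariates only. Without censoring, it is the lower half of the restricted isometry property for the centred design, at order $m$ in place of a fixed multiple of $S$. Conditions of this kind hold for well-conditioned bounded random designs once the number of rows exceeds $m$ by logarithmic factors (Rudelson and Zhou (2013)). The requirement $\|\beta_0\|_\infty\le n$ is automatic when $\Delta\le1$, because (2) gives $\kappa\|\beta_0\|_2^2\le M^2$.

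Parts (i) and (ii) assume nothing about the information matrix. If $\kappa$ is fixed and $\Gamma$ is at most a power of $n$, they give the Candès–Tao rate up to logarithms, with the number of failures as the sample size. Part (ii) then retains every coefficient that exceeds $\sqrt{S/d}$ by a logarithmic factor. It does so even when $\beta_0$ cannot be estimated consistently, as in Theorem 4.2 below. All three parts allow $S$ to be nearly proportional to $d$, whereas Theorem 3.1 of Huang et al. (2013) requires $S=O(\sqrt{n/\log p})$.

### 3.3 Computation and tuning

Step 2 adds at most $p$ indices. Step 3 minimizes a Lipschitz convex function over an explicit polytope, to an accuracy $\delta^2\ge1/n$. The procedure therefore solves $O(\log\log n)$ convex programs and runs in polynomial time.

For prediction, $S$, $\kappa$ and $M$ need not be known. Define
$$\mathrm{pen}(\beta)=\sum_j\min(\delta|\beta_j|,\delta^2).$$
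Run the procedure with $M$ and $1/\theta$ ranging over the admissible powers of two up to $2n$. Larger values only give trivial bounds on $H^2$. Let $\check\beta$ be the output with the smallest value of $l+9\,\mathrm{pen}$.

**Corollary 3.1** *If the pair $(M,\theta)$ in Theorem 3.1 belongs to this grid, then part (i) also holds for $\check\beta$.*

## 4 Comparison with other selectors

For $\gamma>0$, the SDS minimizes $\|\beta\|_1$ subject to $\|U(\beta)\|_\infty\le\gamma$, and the LASSO minimizes $l(\beta)+\gamma\|\beta\|_1$. Neither satisfies Theorem 3.1.

**Theorem 4.1** *For all large $n$ of the form $3\cdot2^a$, there is an uncensored Cox model with $S=3$, $p=\lfloor\sqrt n/\log n\rfloor$ and $\beta_0\in B_{13\log n}$, in which $X^TX$ is diagonal with entries in $[1/144,1]$ and the following hold.*

*(a) With probability at least $c$, for every $\gamma>0$, every SDS or LASSO solution $\beta$ satisfies*
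$$H^2(\beta)\ge\frac{c}{\sqrt n\,\log^2n}. \tag{3}$$

*(b) With probability tending to one, for every $\gamma\ge\sqrt{(\log p)/n}$, both methods select at most the first covariate, although two others have coefficient $8\log n$. Every refit on the selected set satisfies (3).*

In this model the Window Selector has error $O(n^{-1}\log^3n)$. It retains all three covariates in a set of size $O(\log^2n)$. Slow rates for the linear LASSO are known on strongly correlated designs (Zhang et al. (2017)), but here the design is orthogonal. There is no conflict with the theorem of Antoniadis et al. (2010), since the information degenerates along this sequence.

The set $\hat G$ is larger than $S$ by a factor that grows linearly in $M=\log\Gamma$. No method avoids this, whatever its running time.

**Theorem 4.2** *Let $S\ge2$, and let $K\ge4$ and $N\ge KS$ be powers of two. Suppose that $n=KN$ exceeds an absolute constant, and put $M=5K\log n$. There is a design with $X^TX\succeq I/16$ such that, without censoring, the following holds. For every rule $\hat G$ that selects at most $SM/(320\log n)$ covariates, some $S$-sparse $\beta_0\in B_M$ and some baseline hazard give*
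$$\mathbb P\{\|(\beta_0)_{\hat G^c}\|_2^2\ge4\}\ge1/2 .$$

The size of $\hat G$ in Theorem 3.1 is therefore optimal in $S$ and $\Gamma$, within a factor $O(\log^2n)$.

For prediction alone, $S$ covariates suffice in principle. By Lemma 6.1(a), exhaustive search over $S$-sparse vectors in $B_M$ attains $H^2\le CS\delta^2$. Such a fit cannot be found efficiently.

**Theorem 4.3** *Fix $A\ge1$ and $0<\epsilon<1/2$. Consider uncensored models with $X^TX\succeq I/16$, $p\le n^{1/4}$ and an $S$-sparse $\beta_0\in B_{n^\epsilon}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ in every such model with $n$ large, a vector $\beta$ with at most $AS$ nonzero entries and $H^2(\beta)\le n^{-\epsilon}$.*

**Remark 4.1** Both obstructions come from the unknown baseline. If $\Lambda_0$ is known, then $\log\Lambda_0(T_i)$ equals $-z_i^T\beta_0$ plus the logarithm of a standard exponential variable. On these designs one can then fit least squares and keep the $S$ largest coefficients.

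## 5 Conclusions

A sparse eigenvalue condition on the covariates of the observed failures suffices for efficient prediction and screening in Cox's model. Strong effects make the information degenerate, but only in logarithmically many directions. Those directions defeat the SDS and the LASSO, and they force every screening method to keep additional covariates.

We do not know the best power of $L$ in the prediction bound for polynomial-time methods. Theorem 4.3 concerns only methods with sparse output. Our prediction losses refer to the observed subjects, and the constants have not been optimized for numerical use. Finally, Lemma 3.1 relies on nested risk sets and fixed covariates, so it does not cover delayed entry or time-dependent covariates.

## 6 Appendix: Proofs

**Proof of Lemma 3.1.** Let
$$Q_k=\min_{a\in\mathbb R}\sum_{i\in R_k}e^{z_i^T\beta}(u_i-a)^2=W_k\,\mathrm{Var}^\beta_ku .$$
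The risk sets are nested, so $Q_k$ is nonincreasing. For the same reason, $E_k^\beta(u-c_b)^2\le Q_{k_b}/W_k$ for $k$ in window $b$. The sum of $1/W_k$ over the indices $k>k_b$ of this window is at most $A_{k_b}$. Window $b$ therefore contributes at most $\mathrm{Var}^\beta_{k_b}u+Q_{k_b}A_{k_b}$ to the left side of (1). With $k_0=0$ and $A_0=0$,
$$Q_{k_b}A_{k_b}\le2Q_{k_b}(A_{k_b}-A_{k_{b-1}})\le2\sum_{k_{b-1}<k\le k_b}\frac{Q_k}{W_k}.$$
Summing over $b$ proves (1). If $\beta\in B_M$, then $2^{K-1}\le A_d/A_1\le dW_1/W_d\le n^2e^M$, which gives $K\le4L$. ∎

The main theorem needs three further lemmas. The first combines exponential supermartingales with random rounding, in the manner of Barron et al. (2008).

**Lemma 6.1** *Let $\beta_0\in B_M$. With probability at least $1-1/n$, the following hold for all $\beta$ with $\|\beta\|_\infty\le n$, where $h=\beta-\beta_0$ and $u=Zh$.*

*(a) $\ \frac12H^2(\beta)\le l(\beta)-l(\beta_0)+9\,\mathrm{pen}(h)+8\delta^2$.*

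*(b) If $\beta\in B_M$, then for every partition of $\{1,\dots,d\}$ into any number $K$ of intervals, and all $c_1,\dots,c_K\in[\min_iu_i,\max_iu_i]$,*
$$\frac1d\sum_k(u_{i_k}-c_{b(k)})^2\le\frac8d\sum_kE^0_k(u-c_{b(k)})^2+CM^2\{\mathrm{pen}(h)+K\delta^2\}.$$

**Proof.** *Lattice points.* There are $n$ possible values of $\delta$, all at least $n^{-1/2}$. For each of them, consider the vectors $h'\in\delta\mathbb Z^p$ with $\|h'\|_\infty\le2n+\delta$. At most $\{p(4n^{3/2}+2)\}^s\le e^{3qs}$ of these have $s$ nonzero entries. Put $\beta'=\beta_0+h'$ and $u'=Zh'$.

Let $H_k^2$ be the $k$th inner sum in $H^2(\beta')$. The conditional expectation of $\{w_{ki_k}(\beta')/w_{ki_k}(\beta_0)\}^{1/2}$ is $1-H_k^2/2\le e^{-H_k^2/2}$. Successive conditioning, with factors equal to one for $k>d$, gives
$$\mathbb E\exp\big[\tfrac d2\{H^2(\beta')-l(\beta')+l(\beta_0)\}\big]\le1 .$$
Apply Markov's inequality at level $e^{4q(s+1)}$ and take a union bound. Outside an event of probability $n\sum_{s\ge0}e^{3qs-4q(s+1)}\le1/(2n)$, all lattice points satisfy
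$$H^2(\beta')\le l(\beta')-l(\beta_0)+8\delta^2(s+1). \tag{4}$$

Next let $\varphi(y)=\min(y^2,4M^2)$. Fix $K$ left endpoints in $\{1,\dots,n\}$, and constants $c_b'\in\delta\mathbb Z$ with $|c_b'|\le2np+\delta$. There are at most $e^{4qK}$ choices. The variables $Y_k=\varphi(u'_{i_k}-c'_{b(k)})/(4M^2)$ lie in $[0,1]$, and any such variable satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. We repeat the preceding argument at level $e^{5q(s+K+1)}$. Outside an event of probability $1/(2n)$, all choices satisfy
$$\frac1d\sum_k\varphi(u'_{i_k}-c'_{b(k)})\le\frac2d\sum_kE_k^0\varphi(u'-c'_{b(k)})+20M^2\delta^2(s+K+1). \tag{5}$$

*Rounding.* Fix data for which (4) and (5) hold. Round the entries of $h$ independently, and without bias, to adjacent multiples of $\delta$. Call the result $h'$, and let $\mathbb E'$ denote expectation over the rounding. Then
$$\sum_j\mathbb E'(h'_j-h_j)^2\le\mathrm{pen}(h),\qquad\delta^2\,\mathbb E's\le\mathrm{pen}(h).$$
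Since $\partial_j^2l\le1$ everywhere, rounding one coordinate at a time gives $\mathbb E'l(\beta')\le l(\beta)+\mathrm{pen}(h)/2$.

The average squared Hellinger distance between $w_k(\beta)$ and $w_k(\beta')$ is at most their average Kullback–Leibler divergence. That divergence equals $l(\beta')-l(\beta)-\nabla l(\beta)^T(\beta'-\beta)$, whose $\mathbb E'$-expectation is at most $\mathrm{pen}(h)/2$. The triangle inequality gives $H^2(\beta)\le2\mathbb E'H^2(\beta')+\mathrm{pen}(h)$. Part (a) follows by averaging (4).

For (b), let $c_b'$ be a nearest multiple of $\delta$ to $c_b$. Write $y=u_i-c_b$ and $y'=u_i'-c_b'$. Then $|y|\le2M$ and $\mathbb E'(y-y')^2\le\mathrm{pen}(h)+\delta^2$. Because $\sqrt\varphi$ is 1-Lipschitz,
$$y^2\le2\varphi(y')+2(y-y')^2,\qquad\varphi(y')\le2y^2+2(y-y')^2 .$$
Use these on the two sides of (5) and average. ∎

The next proof uses a determinant argument familiar from sequential experimental design (Wynn (1970)). Let $V$ be the column space of $O$.

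**Lemma 6.2** *Step 2 ends with $|F|\le K\log(n+1)/\theta$. For all $j$ and all $v\in V$,*
$$\langle X_j,\Pi_Fv\rangle^2\le\theta\,(\|\Pi_Fv\|_2^2+\|v\|_2^2/n). \tag{6}$$

**Proof.** Adding $j$ subtracts $yy^T/\|y\|_2^2$ from $\Pi_F$, where $y=\Pi_FX_j$ and $0<\|y\|_2\le1$. It therefore multiplies $\det\Psi_F$ by
$$1-y^TO\Psi_F^{-1}O^Ty/\|y\|_2^2\le e^{-\theta}.$$
The determinant starts at $(1+1/n)^K$ and never falls below $n^{-K}$, which bounds $|F|$. For $v=Oa$, the stopping rule and the Cauchy–Schwarz inequality bound the left side of (6) by $\theta a^T\Psi_Fa$. This equals the right side. ∎

The third lemma is a standard consequence of Maurey's sampling argument; see Oliveira (2016).

**Lemma 6.3** *Let $\Sigma$ be nonnegative definite with diagonal entries at most one. Let $G$ be an index set and $N$ a positive integer with $|G|+N\le m$. Then, for all $g$,*
$$g^T\Sigma g\ge\phi_m(\Sigma)\|g\|_2^2-\|g_{G^c}\|_1^2/N .$$

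**Proof.** Put $r=\|g_{G^c}\|_1$, which we may assume positive. Draw $N$ independent vectors, each equal to $r\,\mathrm{sign}(g_j)e_j$ with probability $|g_j|/r$, for $j\notin G$. Let $g'$ be $g_G$ plus their average. Then $g'$ has mean $g$ and at most $m$ nonzero entries. Hence
$$\phi_m(\Sigma)\|g\|_2^2\le\mathbb E\,g'^T\Sigma g'\le g^T\Sigma g+r^2/N. \qquad ∎$$

**Proof of Theorem 3.1.** We work on the event of Lemma 6.1 and assume (2). Put $\varepsilon=L^2\delta^2/\theta$, so that $72\Delta\le\varepsilon\le144\Delta$ and $\delta^2m\le8\varepsilon$.

Consider one iteration, with input $\tilde\beta$, unpenalized set $F$ and output $\beta$. Write
$$h=\beta-\beta_0,\quad u=Zh,\quad G=F\cup\mathrm{supp}\,\beta_0,\quad r=\|h_{G^c}\|_1,\quad x=\|h_{F^c}\|_2,$$
$$\rho=H^2(\tilde\beta),\qquad D=H^2(\beta)+\delta r .$$
Lemmas 3.1 and 6.2 give $|F|\le6L(\log n)/\theta$. Hence $|G|+\lceil1/\theta\rceil\le m$ and $K\le m$. Also $\mathrm{pen}(h)\le\delta^2|G|+\delta r$.

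*The basic inequality.* Comparing $\beta$ with $\beta_0$ in Step 3 gives
$$l(\beta)-l(\beta_0)\le18\delta(\sqrt S\,x-r)+\delta^2. \tag{7}$$
Together with Lemma 6.1(a), this yields
$$\tfrac12H^2(\beta)+9\delta r\le18\delta\sqrt S\,x+9\delta^2m. \tag{8}$$
In particular,
$$r\le\|h_{F^c}\|_1\le3\sqrt S\,x+\delta m. \tag{9}$$

*The vector $Xh$ is close to $V$.* For $i\in R_k$, the number $y=\frac12\log\{w_{ki}(\beta)/w_{ki}(\beta_0)\}$ equals $\frac12(u_i-\log E_k^0e^u)$, so $|y|\le M$. The elementary inequality
$$|e^y-1|\ge|y|/(1+|y|) \tag{10}$$
gives
$$h^TJ(\beta_0)h=\frac1d\sum_k\mathrm{Var}_k^0u\le16M^2H^2(\beta). \tag{11}$$

For probability vectors $w,w'$ and a function $0\le f\le4M^2$, we have
$$\sum_iw_if_i\le2\sum_iw_i'f_i+8M^2\sum_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2. \tag{12}$$
Take the windows and constants $c_b$ of Lemma 3.1 at $\tilde\beta$. Applying (12), then (1), then (12) again, we get
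$$\frac1d\sum_kE_k^0(u-c_{b(k)})^2\le\frac6d\sum_k\mathrm{Var}_k^{\tilde\beta}u+8M^2\rho\le\frac{12}d\sum_k\mathrm{Var}^0_ku+56M^2\rho .$$
The space $V$ contains the constant vectors, so the centring in $X$ does not affect distances to $V$. Lemma 6.1(b) and (11) now give
$$\mathrm{dist}^2(Xh,V)\le CM^2(D+\rho+\varepsilon). \tag{13}$$

*Closeness to $V$ makes $x$ small.* Let $v$ be the projection of $Xh$ on $V$. The entries of $u$ lie in an interval of length $2M$, so $\|v\|_2\le\|Xh\|_2\le M$. By (6),
$$2\langle\Pi_FXh,\Pi_Fv\rangle=2\sum_{j\notin F}h_j\langle X_j,\Pi_Fv\rangle\le\theta\|h_{F^c}\|_1^2+\|\Pi_Fv\|_2^2+M^2/n .$$
Therefore
$$\mathrm{dist}^2(Xh,V)\ge\|\Pi_F(Xh-v)\|_2^2\ge\|\Pi_FXh\|_2^2-\theta\|h_{F^c}\|_1^2-M^2/n .$$
We can write $\Pi_FXh=Xg$ with $g_{F^c}=h_{F^c}$. Lemma 6.3 with $N=\lceil1/\theta\rceil$ gives $\|Xg\|_2^2\ge\kappa x^2-\theta r^2$. Using (9) and $36\theta S\le\kappa/2$,
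$$\mathrm{dist}^2(Xh,V)\ge(\kappa-36\theta S)x^2-4\theta\delta^2m^2-M^2/n\ge\kappa x^2/2-CL^2\varepsilon .$$
Combining this with (13),
$$\kappa x^2\le CL^2(D+\rho+\varepsilon). \tag{14}$$

*Iteration.* Substituting (14) in (8) gives $D\le C\{\varepsilon(D+\rho+\varepsilon)\}^{1/2}+C\varepsilon$. Hence
$$D\le C(\varepsilon+\sqrt{\varepsilon\rho}). \tag{15}$$
The numbers $a_t=\max\{1,H^2(\beta^{(t)})/\varepsilon\}$ thus satisfy $a_0\le n$ and $a_{t+1}\le C\sqrt{a_t}$. It follows that $a_t\le C^2n^{2^{-t}}$. In the last iteration we therefore have $\rho\le C\varepsilon$. By (14) and (15),
$$H^2(\hat\beta)+\delta r\le C\varepsilon,\qquad x^2\le CL^2\varepsilon/\kappa. \tag{16}$$

*Parts (ii) and (iii).* The bound on $|F|$ gives $|\hat G|\le m$. Since $\lfloor1/\theta\rfloor\ge S$, each $j\in\mathrm{supp}\,\beta_0\setminus\hat G$ can be matched with a different index $j'\in\hat G\setminus G$. Then $|\beta_{0j}|\le|h_j|+|\hat\beta_j|\le|h_j|+|h_{j'}|$. Summing squares and using (16) proves (ii).

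Lemma 6.3, (11) and (16) give
$$\phi_m(J(\beta_0))\|h\|_2^2\le16M^2H^2(\hat\beta)+\theta r^2\le CL^2\varepsilon ,$$
which is (iii).

*Survival curves.* It remains to show that, with probability at least $1-1/n$,
$$\mathcal E(\beta)\le2H^2(\beta)+CL(\log n)/d\quad\text{for all }\beta. \tag{17}$$
Let $W(t)=\sum_{i:\tilde T_i\ge t}e^{z_i^T\beta_0}$ and $A(t)=\sum_{t_k\le t}1/W(t_k)$. The process counting all failures is a unit Poisson process $\mathcal N$ run on the clock $\int_0^tW\,d\Lambda_0$.

A Poisson variable $Y$ with mean $\mu$ satisfies $\mathbb P\{(\sqrt Y-\sqrt\mu)^2\ge y\}\le2e^{-y}$, by Chernoff's bound. Apply this to intervals with integer endpoints, and sandwich any other interval between two of them. With probability at least $1-1/n$, we have $\mathcal N[0,4n]>n$, so that the clock stays below $4n$, and
$$\big(\sqrt{\mathcal N(I)}-\sqrt{|I|}\big)^2\le C\log n\quad\text{for all intervals }I\subset[0,4n].$$

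The function $1/W$ is nondecreasing, so its upper level sets in $[0,t]$ are intervals. When $W(t)>0$, there are consequently intervals $I_y$ such that
$$A(t)=\int_0^{1/W(t)}\mathcal N(I_y)\,dy,\qquad\Lambda_0(t)=\int_0^{1/W(t)}|I_y|\,dy .$$
The triangle inequality in $L^2(dy)$ gives $\{\sqrt{A(t)}-\sqrt{\Lambda_0(t)}\}^2\le C(\log n)/W(t)$. Listing the subjects by decreasing $\tilde T_i$ and comparing with an integral gives
$$\sum_ie^{z_i^T\beta_0}/W(\tilde T_i)\le1+\log(ne^M)=1+L .$$

For $t\le\tilde T_i$ we have $e^{z_i^T\beta_0}A(t)=\sum_{t_k\le t}w_{ki}(\beta_0)$. Replacing $\beta_0$ by $\beta$ changes the square root of this sum by at most $[\sum_k\{\sqrt{w_{ki}(\beta)}-\sqrt{w_{ki}(\beta_0)}\}^2]^{1/2}$. Since $y\mapsto e^{-y^2}$ is 1-Lipschitz, summing over $i$ proves (17). With (16), this gives (i). ∎

**Proof of Corollary 3.1.** The function $\mathrm{pen}$ is subadditive, and $\mathrm{pen}(\beta_0)\le S\delta^2$. Lemma 6.1(a) and the definition of $\check\beta$ give
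$$\tfrac12H^2(\check\beta)\le l(\hat\beta)-l(\beta_0)+9\,\mathrm{pen}(\hat\beta)+(9S+8)\delta^2 .$$
Here $\mathrm{pen}(\hat\beta)\le\delta^2m+\delta r$. By (7) and (16), the right side is at most $C\varepsilon$. Now use (17). ∎

The lower bounds use Walsh functions. These are the mutually orthogonal $\pm1$-valued functions on $2^a$ points obtained as products of signs of binary digits.

**Proof of Theorem 4.1.** Divide the subjects into three strata of size $N=n/3$, labelled $x=1,0,-1$. Let $a_1,\dots,a_p$ be distinct nonconstant Walsh functions on $N$ points, repeated in each stratum. Put $\sigma=n^{-1/4}$, $\xi=\sigma/(2\log n)$ and $\tau^2=2/9+\xi^2$. The covariates are
$$Z^1=x,\qquad Z^2,\,Z^3=(x^2+\xi a_1\pm\tau a_2)/8,\qquad Z^j=a_j/8\quad(j\ge4).$$
They are uncorrelated, their variances lie in $[1/144,1]$, and $|Z^j|\le1/4$ for $j\ge2$. Take $\alpha_0=1$ and $\beta_0=(6,8,8,0,\dots,0)\log n$. Then
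$$Z\beta_0=(6x+2x^2)\log n+\sigma a_1 .$$

*Preliminary events.* Each event in this part has probability tending to one, and we work on their intersection.

First, the strata fail in the order $1,0,-1$, since any given pair violates this order with probability $O(n^{-4})$. Let $\bar w_k$ be the uniform distribution on the members of $R_k$ in the stratum of $i_k$. Put $\psi_i=1-\sum_k\bar w_{ki}$. If $i$ has rank $r$ within its stratum, $1-\psi_i$ is the mean of the $r$th of $N$ ordered standard exponential variables; we use this as the definition of $\psi_i$ for any ordering. The $\psi_i$ sum to zero in each stratum, and $\sum_i\psi_i^2\le n$ by Jensen's inequality.

Second, let $g(t)$ be the value of $l$ at the linear predictor $Z\beta_0-ta_1$. Azuma's inequality gives $|g'(0)|\le\sigma$, and $0\le g''\le1$. At $t=\sigma$ the predictor is constant on strata, so its weights are within $n^{-3}$ of $\bar w_k$ in total variation. The same holds for $\beta^*=(4\log n)e_1$. Consequently
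$$\Big|\frac1n\sum_ia_{1i}\psi_i\Big|\le3\sigma,\qquad l(\beta^*)\le g(\sigma)+n^{-3}\le l(\beta_0)+2\sigma^2. \tag{18}$$

Third, fix $j\ge2$. Pair subjects that share a stratum and a value of $a_1$ but have opposite values of $a_j$. Their times are exchangeable. Given the unordered pairs of times, $\sum_ia_{ji}\psi_i$ is a Rademacher sum with variance at most $2n$. Hoeffding's inequality bounds all these sums by $3\sqrt{n\log p}$, except with probability $2p^{-5/4}$. Together with (18), this gives
$$\max_{j\ge2}\Big|\frac1n\sum_iZ_{ij}\psi_i\Big|\le\tfrac12\sqrt{(\log p)/n}. \tag{19}$$

Fourth, let $R$ consist of the members of stratum $1$ with $T_i>n^{-8}$. They are included independently, with probability $e^{-1}+O(\sigma)$. Consider the Gram matrix of $1,a_1,\dots,a_p$, summed over $R$. Its expectation is at least $(N/3)I$. By Hoeffding's inequality its entries deviate by $O(\sqrt{N\log n})$, and $p\sqrt{N\log n}=o(N)$. Hence this matrix is at least $(N/4)I$. Also $|R|\le N/2$. For $k\le N/2$ we therefore have $R\subset R_k$, and $w_{ki}(\beta_0)\ge1/(2n)$ for $i\in R$.

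*Every $\beta$ with $\sum_{j\ge2}|\beta_j|\le8\log n$ satisfies (3).* On stratum $1$, the vector $u=Z(\beta-\beta_0)$ is a combination of $1,a_1,\dots,a_p$. The coefficient of $a_1$ is at most $-\sigma/2$. Thus $\sum_{i\in R}(u_i-y)^2\ge N\sigma^2/16$ for every real $y$. The range of $u$ on $R$ has length at most $12\log n$. Apply (10) to $\frac12(u_i-\log E_k^0e^u)$. Moving $\log E^0_ke^u$ to the nearest point of that range only decreases the right side of (10). For each $k\le N/2$, the $k$th inner sum of $H^2(\beta)$ is therefore at least $c\sigma^2/\log^2n$. This proves (3).

*Proof of (b).* Let $\mu_k(t)$ be the mass that $w_k(te_1)$ gives to strata below that of $i_k$. Then $U_1(te_1)\ge n^{-1}\sum_k\mu_k(t)$, and $U_1(te_1)$ decreases to zero as $t\to\infty$. By (19) and $|Z^j|\le1/4$,
$$|U_j(te_1)|\le\gamma/2+U_1(te_1)/2\qquad(j\ge2).$$
Let $t^*$ be the smallest $t\ge0$ with $U_1(te_1)\le\gamma$. The vector $t^*e_1$ is feasible for the SDS and satisfies the LASSO optimality conditions. It is the only LASSO solution, because $l$ is strictly convex.

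Now let $\beta$ be feasible for the SDS. Put $r=\sum_{j\ge2}|\beta_j|$ and $t=\beta_1+r/2$. Replacing $\beta$ by $te_1$ cannot decrease the ratio of the weight of a higher stratum to that of a lower one. So it cannot decrease the mean of $x$ in any risk set, and $U_1(te_1)\le U_1(\beta)\le\gamma$. It follows that $t^*\le\max(t,0)\le\|\beta\|_1-r/2$. Hence $t^*e_1$ is the only SDS solution. The previous paragraph applies to every multiple of $e_1$, which proves (b).

*Proof of (a).* Let $Y=\sum_{j\ge4}U_j(\beta_0)^2$. The fourth event gives
$$\mathbb EU_j(\beta_0)^2=n^{-2}\,\mathbb E\sum_k\mathrm{Var}_k^0Z^j\ge c/n .$$
Azuma's inequality gives $\mathbb EU_j(\beta_0)^4\le C/n^2$. By the Paley–Zygmund inequality, there is a constant $c_0>0$ such that $Y\ge4c_0^2p/n$ with probability bounded away from zero. We work on this event as well.

Suppose first that $\gamma\le c_0/\sqrt n$. Solutions of both methods satisfy $\|U(\beta)\|_\infty\le\gamma$. Hence some unit vector $v$, supported on $\{j\ge4\}$, satisfies
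$$c_0\sqrt{p/n}\le v^T\{U(\beta_0)-U(\beta)\}=\frac1n\sum_{k,i}\{w_{ki}(\beta)-w_{ki}(\beta_0)\}(Zv)_i .$$
We have $\|Zv\|_2^2\le n$ and $\|Zv\|_\infty\le\sqrt p$. The ordering of the strata gives $\sum_kw_{ki}(\beta_0)\le3e^{2\sigma}\sum_{r\le N}r^{-1}\le4\log n$. Write $w'-w=2\sqrt w(\sqrt{w'}-\sqrt w)+(\sqrt{w'}-\sqrt w)^2$ and apply the Cauchy–Schwarz inequality. We obtain
$$c_0\sqrt{p/n}\le4H(\beta)\sqrt{\log n}+\sqrt p\,H^2(\beta),$$
which implies (3).

Suppose next that $\gamma>c_0/\sqrt n$, and let $\beta$ be the LASSO solution. Since $\gamma\|\beta\|_1\le l(0)\le\log n$, we have $\|\beta\|_\infty\le n$ for large $n$. On the event of Lemma 6.1,
$$l(\beta)\ge l(\beta_0)-9(p+1)\delta^2\ge l(\beta_0)-14\sigma^2 .$$
Comparison with $\beta^*$, using (18), gives $\|\beta\|_1\le4\log n+16/c_0\le8\log n$. The LASSO solution is feasible for the SDS, so every SDS solution obeys the same bound. Both therefore satisfy (3). ∎

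The last two theorems use a baseline hazard that hides differences between strata.

**Lemma 6.4** *Suppose there is no censoring, the subjects form strata $b=1,\dots,K$, and $z_i^T\beta_0=\nu_b+\zeta_i$ in stratum $b$. Assume that $|\zeta_i|\le1/2$ and $\nu_b-\nu_{b+1}\ge4\log n$. For a suitable baseline hazard, the joint law of the $T_i$ is within $4n^{-2}+ne^{-n/2}$, in total variation, of the law of the variables $(b-1)n+e^{-\zeta_i}Y_i$. Here the $Y_i$ are independent standard exponential variables.*

**Proof.** Take $\alpha_0=e^{-\nu_b}$ on $[(b-1)n,bn)$, and keep the last value thereafter. A subject in stratum $b$ fails before $(b-1)n$ with probability at most $e^{1/2}n\sum_{r\ge1}n^{-4r}\le4n^{-3}$. On its own interval its hazard is $e^{\zeta_i}$, and it survives that interval with probability at most $e^{-n/2}$. Outside these two events the two times can be coupled to agree. Sum over subjects. ∎

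In both constructions $K\ge4$ is a power of two, and one covariate is $Z^0=-b/K$. Its variance is at least $1/16$. Let $f_1,\dots,f_{K/4}$ be distinct Walsh functions of $b-1$, each involving at least two binary digits. They are orthogonal to the constants and to $Z^0$.

**Proof of Theorem 4.2.** Put $s=S-1$ and take $K$ strata of size $N$. Choose distinct nonconstant Walsh functions $a_{gj}$ on $N$ points, for $g\le K/4$ and $j\le s$, and repeat them in each stratum. Besides $Z^0$, the covariates are
$$Z^{gj}=\frac13\Big(\frac{f_g}{\sqrt s}+a_{gj}-\frac1s\sum_{j'}a_{gj'}\Big).$$
They are bounded by one, have covariance matrix $I/9$, and are uncorrelated with $Z^0$.

Let $\beta^{[g]}$ have coefficient $K(4\log n+2)$ on $Z^0$, coefficient $3/\sqrt s$ on each member of group $g$, and zeros elsewhere. Its linear predictor is $-b(4\log n+2)+f_g(b)$, and $\beta^{[g]}\in B_M$ for large $n$. By Lemma 6.4, suitable baselines put the data within $o(1)$ of a law that does not depend on $g$.

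The set $\hat G$ has at most $Ks/32$ elements. It therefore covers more than half of at most $K/16$ of the $K/4$ groups. Under the common law, some group $g$ is at most half covered with probability at least $3/4$. Under $\beta^{[g]}$ this event has probability at least $1/2$, and on it the omitted squared norm is at least $9/2$. ∎

**Proof of Theorem 4.3.** We use the following result of Bellare et al. (1993), in the form given by Arora et al. (1997). For any fixed $A\ge 1$, given subsets $E_1,\dots,E_P$ of $\{1,\dots,Q\}$ and an integer $s$, it is NP-hard to distinguish between two cases:

- some $s$ of the sets partition $\{1,\dots,Q\}$;
- no collection of at most $2As$ of the sets covers it.

Covering problems were used for linear regression with unrestricted designs by Foster et al. (2015).

Let $K$ be the smallest power of two with $K\ge4P$. Each stratum contains $R$ subjects for each class $(e,\omega)\in\{1,\dots,Q\}\times\{-1,1\}$, so $n=2KQR$. Here $R$ is a sufficiently large polynomial in $PQ$. Besides $Z^0$, the covariates are
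$$Z^j=\tfrac12\big(f_j+\omega\,\mathbf 1\{e\in E_j\}\big),\qquad j\le P .$$
The terms containing $\omega$ have mean zero in each stratum, so $X^TX\succeq I/16$. Put $S=s+1$.

Suppose a partition exists. Let $\beta_0$ have coefficient one on its sets and coefficient $K(4\log n+s)$ on $Z^0$. For large $R$ we have $p\le n^{1/4}$ and $\beta_0\in B_{n^\epsilon}$. Lemma 6.4 applies with $\zeta_i=\omega/2$. The approximating law does not depend on the partition. We can thus sample from it, to the polynomial precision read by the algorithm, without knowing the partition.

With probability tending to one, every stratum fails within its own interval. Moreover, between $R/6$ and $2R/3$ members of every class survive the first unit of that interval, by Hoeffding's inequality. At each of at least $n/3$ failures, every class of the current stratum then has $w_k(\beta_0)$-mass at least $c/Q$.

Suppose that the sets in the support of $\beta$ leave some element $e$ uncovered. Within a stratum, $\beta$ gives the classes $(e,1)$ and $(e,-1)$ equal hazards, whereas their true log hazards differ by one. On one of these classes, $|\log\{w_{ki}(\beta)/w_{ki}(\beta_0)\}|\ge1/2$. Hence $H^2(\beta)\ge c/Q>n^{-\epsilon}$.

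When a partition exists, the algorithm therefore returns a cover by at most $AS\le2As$ sets, with probability at least $2/3-o(1)$. A cover can be verified in polynomial time, and none exists in the second case. This gives $\mathrm{NP}=\mathrm{RP}$. ∎
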